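\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Knowing When to Stop:\\ Optimal Reductions from Selective Imitation to Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Behavior cloning needs only supervised learning, and its sample complexity is free of the horizon $H$. Selective imitation, in which a policy facing shifted dynamics may stop, is also horizon-free, but the algorithms that achieve this optimize over whole trajectories. Goel, Pei and Wang asked whether supervised learning can do as well, and whether stochastic or misspecified classes admit any efficient reduction. We answer these questions with matching upper and lower bounds. Let $d=\log|\Pi|$. With polynomially many calls to an exact minimizer of arbitrary per-state losses, the optimal number of rollouts is $\tilde\Theta(Hd/\epsilon^2)$ for deterministic classes and $\tilde\Theta(Hd/\epsilon^2+d/\epsilon^3)$ for stochastic classes. For deterministic classes with misspecification $\Delta$, the best error attainable from polynomially many rollouts is $\Theta(\sqrt{H\Delta})$, whereas $\tilde O(\sqrt\Delta)$ is statistically possible. One algorithm attains all three bounds. If the oracle can only maximize likelihood, no polynomial reduction exists, even for $H=1$. Finally, under the learning with errors assumption, the factor $H$ in the sample complexity is necessary for every polynomial-time learner, even one that is given the code of the exact minimizer.
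\end{abstract}

\section{Introduction}

A policy cloned from demonstrations can fail badly when the dynamics change, since it may reach states about which its training data say nothing. \citet{gpw} proposed \emph{selective imitation} as a remedy. The learner sees labeled expert rollouts from a training environment and state-only expert rollouts from a test environment, and it returns a policy with a stopping rule. The rule must seldom fire in the training environment, and in the test environment the policy must do as well as the expert until the rule fires. For a deterministic class $\Pi$, their algorithm $\mathsf{SeqRejectron}$ needs $\tilde O(\log|\Pi|/\epsilon^2)$ rollouts, whatever the shift and whatever the horizon.

Without shift, behavior cloning is horizon-free as well \citep{fbm}, and it is also easy to run: one minimizes a sum of per-state losses. In contrast, $\mathsf{SeqRejectron}$ calls a multiple-instance solver over trajectory prefixes. The only known reduction to ordinary supervised learning costs a factor $H^2$ in samples, and no efficient reduction was known for stochastic or misspecified classes. \citet[Sections~4.1 and~5.1, Appendix~B.7]{gpw} leave all three points open. They amount to one question: \emph{can the training procedure that teaches a policy to act also teach it to stop, and at what price?}

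We show that it can, provided it supports more than likelihood maximization, and that the price is one factor of the horizon.

\subsection{Our approach and results}

We let the learner minimize any sum of per-state losses over $\Pi$, exactly and adaptively. Table~\ref{tab} summarizes the rates, with $d=\log|\Pi|$ and total cost normalized to one.

\begin{table}[H]
\centering\small
\begin{tabular}{lccc}
\toprule
& \multicolumn{2}{c}{\citet{gpw}} & This paper\\
& unrestricted & supervised oracle & supervised oracle\\
\midrule
Deterministic: rollouts & $\tilde O(d/\epsilon^2)$ & $\tilde O(H^2d/\epsilon^2)$ & $\tilde\Theta(Hd/\epsilon^2)$\\
Stochastic: rollouts & $\tilde O(d^2/\epsilon^5)$ & open & $\tilde\Theta(Hd/\epsilon^2+d/\epsilon^3)$\\
Misspecified: error floor & $\tilde O(\sqrt\Delta)$ & open & $\Theta(\min\{1,\sqrt{H\Delta}\})$\\
\bottomrule
\end{tabular}
\caption{The last column is Corollary~\ref{cor:main}.}\label{tab}
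\end{table}

\paragraph{An optimal reduction (Section~\ref{sec:upper}).} We measure disagreement by a clipped Hellinger distance and let a committee of validators share one disagreement budget. The resulting game is additive over states, so a supervised oracle can solve it. For stochastic policies the horizon multiplies only the lower-order term, and efficiency is free when $\epsilon\le1/H$.

\paragraph{Matching lower bounds (Section~\ref{sec:lower}).} A sum over states gives the same score to one deviation in each of $H$ episodes and to $H$ deviations in a single episode. We build a small family of decoys of the second kind that hides an expert of the first kind from all of the learner's queries. The construction also settles the sample cost of reducing multiple-instance learning to supervised learning.

\paragraph{Likelihood oracles (Section~\ref{sec:mle}).} With weighted maximum likelihood as the only oracle, constant accuracy requires $2^{\Omega(\sqrt d)}$ calls or samples.

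\paragraph{Beyond oracles (Section~\ref{sec:crypto}).} Under the learning with errors (LWE) assumption, the oracle in our sample lower bound can be replaced by a public polynomial-size circuit.

\subsection{Related work}

Three lines of work are relevant. First, we use the model of \citet{gpw}, a sequential form of PQ learning \citep{gkkm}. For one step and deterministic binary labels, PQ learning reduces to classification and is equivalent to reliable learning \citep{kk}. This makes it as hard as learning DNFs for some PAC-learnable classes, such as halfspaces with a margin \citep{kk,kpsv}. Our algorithm retains two ideas of \citet{gpw}: validators are drawn from the challenger's own distribution, and both players pay for disagreement on the training data.

Second, \citet{rohatgi} study computational barriers to horizon-free imitation under misspecification, without shift or stopping. They show that next-token prediction objectives lose a factor $\Omega(H)$, and they prove cryptographic hardness of a factor $e^{(\log H)^{1-\Omega(1)}}$ for autoregressive linear models. Our barrier appears already when the expert lies in the class, and it remains linear in $H$ for general polynomial-time learners. On the other hand, their hard class is natural and ours is built for the purpose.

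Third, \citet{hk} proved lower bounds for online learning with optimization oracles, and gaps between efficient and unrestricted sample complexity go back to \citet{dgr}. \citet{st} showed that the sample complexity of multiple-instance learning is logarithmic in the bag size, and separately gave an efficient reduction to supervised learning. Corollary~\ref{cor:mil} shows that no algorithm has both properties.

\section{Problem Formulation}

\paragraph{Environments and data.} The training environment $M$ and the test environment $N$ are MDPs with horizon $H$ and common countable state and action spaces. Their initial distributions and transitions are arbitrary. States include the time index, so we write $\pi(s)$ for the action distribution of $\pi$ at $s$. The learner receives $m$ state-action rollouts $S_1,\dots,S_m$ of the expert $\pi^\star$ in $M$ and $n$ state-only rollouts $T_1,\dots,T_n$ of $\pi^\star$ in $N$, all independent.

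The class $\Pi$ is finite, and the instance is \emph{realizable} if $\pi^\star\in\Pi$. When $\Pi$ and $\pi^\star$ are deterministic, the \emph{misspecification} is
\[
\Delta=\min_{\pi\in\Pi}\ \max_{E\in\{M,N\}}\ \Pr_{E,\pi^\star}\big[\pi(s_h)\ne\pi^\star(s_h)\text{ for some }h\big].
\]

\paragraph{Selective policies.} A selective policy $(\pi,\tau)$ has a stopping time $\tau\in[H+1]$ that is decided after seeing $s_h$ and before choosing $a_h$. Its stopping rate is $\alpha_M(\pi,\tau)=\Pr_{M,\pi}[\tau\le H]$. Its switched regret $\Regret_N(\pi,\tau;c)$ is the expected cost in $N$ of following $\pi$ before $\tau$ and $\pi^\star$ afterwards, minus the expected cost of $\pi^\star$. Costs are never observed, so we use the loss
\[
\Loss(\pi,\tau)=\alpha_M(\pi,\tau)+\sup_c\Regret_N(\pi,\tau;c)\in[0,2].
\]
Here $c$ ranges over nonnegative per-step costs that total at most one on every trajectory of $N$. All our theorems also hold for the stopped regret of \citet{gpw}, which compares the two costs before $\tau$: the upper bound controls total variation, and the two regrets coincide in the lower bounds.

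\subsection{Problem statement}

\begin{definition}[Supervised oracle]
A \emph{supervised oracle} for $\Pi$ takes finitely many states $s_i$ and functions $\ell_i$ from action distributions to $\mathbb R\cup\{+\infty\}$. It returns a policy in $\Pi$ minimizing $\sum_i\ell_i(\pi(s_i))$, with ties broken arbitrarily. A \emph{likelihood oracle} accepts only the losses $\ell_i(p)=-u_i\log p(a_i)$ with $u_i\ge0$.
\end{definition}

The states need not come from the data. For deterministic policies with two actions, the supervised oracle is weighted binary classification.

\begin{problem}[Selective imitation from supervised learning]
Given the rollouts, a bound $d\ge\log|\Pi|$, and access to $\Pi$ only through a supervised oracle, return a selective policy with $\E\Loss\le\epsilon$.
\end{problem}

Our algorithm returns a policy in $\Pi$. Our lower bounds allow improper, randomized and history-dependent outputs.

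\section{Selective Execution with a Supervised Oracle}\label{sec:upper}

\subsection{Clipped disagreement and a shared budget}

Fix a base policy $\pi_0$ and a scale $\theta\in(0,1/8]$. With $d_H^2(p,q)=1-\sum_a\sqrt{p(a)q(a)}$, define for a policy $\pi$ and a trajectory $T$ with states $s_1,\dots,s_H$
\[
\varphi_\pi(s)=\min\big\{1,\ d_H^2(\pi(s),\pi_0(s))/\theta\big\},\qquad F_\pi(T,h)=\sum_{i\le h}\varphi_\pi(s_i).
\]
For deterministic policies, $\varphi_\pi$ is the indicator of disagreement. In general, the scaling by $1/\theta$ lets $F$ control total variation without a square root. The clipping keeps $F$ below $H$ rather than $H/\theta$, which is why $H$ does not multiply $\epsilon^{-3}$ in our rate.

\begin{lemma}[Transfer]\label{lem:transfer}
For any environment $E$ and stopping time $\tau$, let $r=\E_{E,\pi^\star}\min\{1,F_{\pi^\star}(T,\tau-1)\}$. The laws in $E$ of the history stopped at $\tau$ under $\pi_0$ and under $\pi^\star$ are within total variation $\theta+2r$.
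\end{lemma}

A \emph{committee} is a list $\Phi$ of $K=\lceil H/\theta\rceil$ policies. It stops when its members together have spent a budget of $H$:
\[
\tau_\Phi(T)=\min\Big(\Big\{h\le H:\sum_{\phi\in\Phi}F_\phi(T,h)>H\Big\}\cup\{H+1\}\Big).
\]
The next lemma combines the validator argument of \citet{gpw} with the symmetrization used in conformal risk control \citep{crc}.

\begin{lemma}[Shared budget]\label{lem:budget}
If $\pi$ and the members of $\Phi$ are i.i.d., then $\E F_\pi(T,\tau_\Phi(T)-1)\le2\theta$ for every fixed $T$.
\end{lemma}
\begin{proof}
Let $\tau'$ be the first $h$ at which the sum of $F(T,h)$ over all $K+1$ policies exceeds $2H$, or $H+1$ if there is none. Since $F_\pi\le H$, we have $\tau_\Phi\le\tau'$. Since $\tau'$ is symmetric in the $K+1$ policies, $\E F_\pi(T,\tau'-1)\le2H/(K+1)\le 2\theta$.
\end{proof}

\subsection{Algorithm and guarantees}

A challenger $\pi$ earns its test disagreement before the committee stops and pays for its training disagreement. Its payoff is $U(\pi,\Phi)=A(\pi,\Phi)-B(\pi)/\theta$, where
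\[
A(\pi,\Phi)=\frac1n\sum_{j}F_\pi(T_j,\tau_\Phi(T_j)-1),\qquad B(\pi)=\frac1m\sum_iF_\pi(S_i,H).
\]
Let $x_\pi\in[0,1]^{(m+n)H}$ list the values of $\varphi_\pi$ on the observed states. Then $U(\pi,\Phi)$ is linear in $x_\pi$, with coefficients of $\ell_1$ norm at most $\Gamma=(1+1/\theta)H$. The challenger can therefore follow the perturbed leader \citep{kv} using the oracle.

\begin{algorithm}[H]
\caption{Selective imitation from a supervised oracle}\label{alg}
\begin{algorithmic}[1]
\State Let $\pi_0$ minimize the training log-loss or, for deterministic $\Pi$, the number of mislabeled training states.
\State Set $\rho\gets2\Gamma^2/\theta$ and $L\gets\lceil2\rho(m+n)H/\theta\rceil$.
\For{$t=1,\dots,L$}
\State Draw $\zeta_1,\dots,\zeta_K$ independently and uniformly from $[0,\rho]^{(m+n)H}$.
\State Set $\Phi_t\gets(\phi_1,\dots,\phi_K)$, where $\phi_i\in\arg\max_{\pi\in\Pi}\ \langle\zeta_i,x_\pi\rangle+\sum_{t'<t}U(\pi,\Phi_{t'})$.
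\EndFor
\State \Return $(\pi_0,\tau_\Phi)$, where $\Phi=\Phi_t$ for a uniformly random $t\in[L]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\epsilon\in(0,1]$, $\theta=\epsilon/80$ and $Z=\log(4|\Pi|/\theta)$. Suppose that $m,n\ge HZ/\theta^2$ and that either
\begin{enumerate}[(i),nosep]
\item $\pi^\star\in\Pi$ and $m\ge Z/\theta^3$, or
\item $\Pi$ and $\pi^\star$ are deterministic and $\Delta\le\theta^2/H$.
\end{enumerate}
Then Algorithm~\ref{alg} achieves $\E\Loss\le\epsilon$ with $1+KL=\mathrm{poly}(m,n,H,1/\epsilon)$ oracle calls.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It needs no lower bound on action probabilities and no bound on the number of actions.

\section{Lower Bounds for Supervised Oracles}\label{sec:lower}

It is easy to hide the expert from a single natural objective. The difficulty is that the learner chooses its weights freely, and a few very negative weights can disqualify most decoys. We need one small family that outscores the expert with high probability under every weighting.

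\subsection{Decoys and the masking lemma}

Fix integers $J,k$ with $2J\ge k$. There are $2J$ \emph{lanes}, and lane $\ell$ consists of the states $(\ell,1),\dots,(\ell,H)$. Order all these states lexicographically. The actions are $0$ and $1$, and we identify a deterministic policy with the set $f$ on which it plays $1$. An oracle call then maximizes $w(f)=\sum_{s\in f}w_s$ for some real weights $w$. (An infinite loss can be replaced by a large finite one that depends only on the query.)

A \emph{character} is a function $\chi(\ell,h)=(-1)^{\langle u,\ell-1\rangle+\langle u',h-1\rangle}$, where $\ell-1$ and $h-1$ are read as bit vectors of lengths $\lceil\log_2 2J\rceil$ and $\lceil\log_2H\rceil$. A \emph{pattern} is a set $I\cap\{\chi=1\}$ or $I\cap\{\chi=-1\}$, where $I$ is an interval of states. In particular, intervals and the empty set are patterns. A \emph{segment} is a nonempty union of consecutive lanes.

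\begin{definition}[Decoy]
A \emph{decoy} is a union of at most $k$ patterns that lie in pairwise disjoint segments. We write $\Dec(w)$ for the largest weight of a decoy.
\end{definition}

There are at most $(2JH)^2$ intervals and $8JH$ characters, and hence at most $(4JH)^{3k}$ decoys. Each hard class consists of the decoys and one more policy $f$, so
\begin{equation}\label{eq:size}
\log|\Pi|\le4k\log(4JH).
\end{equation}
An \emph{itemization} treats each lane either as one item or as $H$ singleton items.

\begin{lemma}[Masking]\label{lem:mask}
Let $f$ be drawn independently across lanes in one of two ways.
\begin{enumerate}[(a),nosep]
\item It consists of one uniformly random state from each of $R\le kH/4$ fixed lanes.
\item For a fixed itemization, it consists of at most one item per lane, and every item is chosen with the same probability $q\le1/8$.
\end{enumerate}
Then $\Pr[w(f)>\Dec(w)]\le e^{-k/44}$ for every fixed $w$.
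\end{lemma}
\begin{proof}[Proof sketch]
Suppose that all patterns in a segment have weight at most one. Parseval's identity then shows that the weights there can fluctuate only if they drift downward, which bounds the exponential moment of a random item. After each segment is rescaled suitably, beating every decoy requires a total weight above $k$, and Markov's inequality applies. See Appendix~\ref{app:mask}.
\end{proof}

In case (a), decoys described by $\tilde O(k)$ bits conceal a policy that deviates in $kH/4$ lanes. This ratio is the source of the factor $H$.

\subsection{Optimal rates}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\epsilon\le1/64$, let $k$ be a positive multiple of $4$, and consider a learner making at most $\frac\epsilon2e^{k/44}$ supervised oracle calls. In each case below there is an instance with two actions, a deterministic class and expert, and a valid oracle, on which $\E\Loss>\epsilon$.
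\begin{enumerate}[(a),nosep]
\item If $m\le kH/(1024\epsilon^2)$ and $n$ is arbitrary, the instance is realizable and $\log|\Pi|\le8k\log(kH/\epsilon)$.
\item If $m$ and $n$ are arbitrary, the instance has $\Delta\le64\epsilon^2/H$ and satisfies \eqref{eq:size} with $J=\lceil4(m+n)+k+H/\epsilon^2\rceil$.
\end{enumerate}
\end{theorem}

The proof uses a single cost function per instance, and $M$ and $N$ differ only in their initial distributions. The remaining term of the stochastic rate is statistical. It is due to \citet[Theorem~4.2]{gpw} for proper learners, and for our loss their instance applies to all learners.

\begin{proposition}\label{prop:stat}
For $\epsilon\le1/16$ and every $k$ and $H$, there is a stochastic class of size $2^k$ on which every learner with $m\le k/(2048\epsilon^3)$ has $\E\Loss\ge2\epsilon$ for some realizable instance.
\end{proposition}

\begin{corollary}[The price of a supervised oracle]\label{cor:main}
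Restrict the learner to $(dH/\epsilon)^C$ oracle calls and rollouts, for any sufficiently large constant $C$. Let $\epsilon\le1/64$ and $d\ge C'\log^2(H/\epsilon)$, where $C'$ depends only on $C$. In the worst case over classes with $\log|\Pi|\le d$:
\begin{enumerate}[nosep]
\item the optimal $m+n$ for realizable deterministic classes is $\tilde\Theta(Hd/\epsilon^2)$;
\item the optimal $m+n$ for realizable, possibly stochastic classes is $\tilde\Theta(Hd/\epsilon^2+d/\epsilon^3)$;
\item the largest misspecification at which loss $\epsilon$ is attainable is $\Theta(\epsilon^2/H)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. For the lower bounds, use Proposition~\ref{prop:stat} and apply Theorem~\ref{thm:lower} with $k=\Theta_C(d/\log(dH/\epsilon))$. The condition on $d$ ensures that $(dH/\epsilon)^C\le\frac\epsilon2e^{k/44}$.
\end{proof}

\paragraph{Multiple-instance learning.} Here each example is a bag of $H$ instances, labeled by the OR of an unknown $f\in\Pi$ over the bag. Without computational limits, $\tilde O(d/\epsilon)$ bags suffice for expected error $\epsilon$.

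\begin{corollary}\label{cor:mil}
Let $H\ge2$. Under the conditions of Corollary~\ref{cor:main}, the optimal number of bags with an instance-level classification oracle is $\tilde\Theta(Hd/\epsilon)$.
\end{corollary}

\section{Lower Bounds for Likelihood Oracles}\label{sec:mle}

Algorithm~\ref{alg} rewards a policy for moving away from $\pi_0$. For deterministic binary policies this is the same as fitting flipped labels. A stochastic policy can move in either direction, and a likelihood oracle must be told which. The next result shows that this obstacle cannot be avoided.

\begin{theorem}\label{thm:mle}
For all $k,m,n$, let $J=4(m+n)+k$, and consider a learner making at most $(3/2)^k/32$ likelihood oracle calls. There is a realizable instance with $H=1$, two actions, all action probabilities in $[1/4,3/4]$ and $\log|\Pi|\le2k\log(4J+1)$, together with a valid oracle, on which $\E\Loss\ge1/8$.
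\end{theorem}

Taking $k=\Theta(\sqrt d)$ shows that $2^{\Omega(\sqrt d)}$ calls or samples are necessary. This covers every method that accesses $\Pi$ only by maximizing likelihood on reweighted, relabeled or synthetic data. On the same instances, Algorithm~\ref{alg} reaches any constant accuracy with $O(d)$ samples. The proof is in Appendix~\ref{app:mle}.

\section{Extending to All Polynomial-Time Learners}\label{sec:crypto}

A learner might hope to evade Theorem~\ref{thm:lower} by inspecting the code of the minimizer. We rule this out with the following tool.

\begin{definition}[Lockable obfuscation]
A \emph{lockable obfuscator} is a randomized polynomial-time algorithm that takes a circuit $C$ with $\lambda$ output bits, a lock $y\in\{0,1\}^\lambda$ and a message $\mu$. It returns a circuit that, on every input $x$, outputs $\mu$ if $C(x)=y$ and $\bot$ otherwise. If $y$ is uniform and independent of $(C,\mu)$, this circuit is computationally indistinguishable, even given $(C,\mu)$, from the output of an efficient simulator that sees only the sizes of the inputs.
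\end{definition}

Lockable obfuscators exist under LWE with subexponential modulus-to-noise ratio \citep{gkw,wz}, and they can be made perfectly correct \citep{gkvw}.

\begin{theorem}[Cryptographic lower bound]\label{thm:crypto}
Assume lockable obfuscation. Let $H\ge2$ be a power of two, and let $H$, $1/\epsilon\ge64$ and $\kappa\ge2$ be efficiently computable, polynomially bounded functions of $\lambda$. For some $k=\Theta(\lambda^2H^9)$, there is an efficiently samplable distribution over realizable deterministic two-action instances with the following properties.
\begin{enumerate}[nosep]
\item Each instance has $\log|\Pi|\le8k\log(kH/\epsilon)$. It comes with a polynomial-size circuit that solves weighted classification over $\Pi$ exactly, for all $\kappa$-bit integer weights.
\item Suppose a polynomial-time learner receives this circuit, $m\le kH/(1024\epsilon^2)$ labeled rollouts and polynomially many unlabeled rollouts, and outputs an efficiently executable selective policy. Then $\E\Loss\ge3\epsilon-\mathrm{negl}(\lambda)$.
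\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
The positions of the expert's deviations form a codeword for the lock $y$. Any weights under which the expert beats the decoys carry enough information to list-decode $y$, provided one knows which lanes to read. We publish an obfuscation of this decoder. See Appendix~\ref{app:crypto}.
\end{proof}

The circuit determines $\Pi$, because each policy is the unique maximizer of its own $\pm1$ weights. An unbounded learner with the same input therefore needs only $\tilde O(k/\epsilon^2)$ rollouts \citep[Corollary~3.2]{gpw}. So the gap is $\tilde\Omega(H)$ and is purely computational.

\section{Conclusion}

Supervised learning suffices for learning when to stop, at the cost of one factor of the horizon. This factor multiplies the $d/\epsilon^2$ term of the sample complexity and the misspecification, and leaves the $d/\epsilon^3$ term unchanged.

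Several questions remain. Our hard classes are artificial, and structured classes may admit efficient horizon-free algorithms. The oracle bound holds even when $H$ is far larger than $d$, but the cryptographic bound needs $d$ to be polynomially larger than $H$ and covers only the realizable case. We have also not determined the optimal number of unlabeled rollouts separately, or treated misspecified stochastic experts.

\appendix

\section{Proofs from the Upper Bound Section}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:transfer}}

Let $\sigma$ be the first $h$ with $F_{\pi^\star}(T,h)\ge1$, or $H+1$ if there is none, and put $\tau'=\min\{\tau,\sigma\}$. Let $P$ and $P^\star$ denote probabilities of histories under $\pi_0$ and $\pi^\star$. If $\tau'<\tau$ then $F_{\pi^\star}(T,\tau-1)\ge1$, so $P^\star[\tau'<\tau]\le r$.

Call a history $x=(s_1,a_1,\dots,s_h)$ \emph{live} if $h<\tau'$, and put $e(x)=d_H^2(\pi^\star(s_h),\pi_0(s_h))$. On live histories $\varphi_{\pi^\star}<1$, so $e(x)=\theta\varphi_{\pi^\star}(s_h)$. Hence $e$ sums to at most $\theta$ over the live prefixes of any trajectory, and $\sum_{x\text{ live}}P^\star(x)e(x)\le\theta r$.

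Let $\omega$ range over histories stopped at $\tau'$, and let $D^2=1-\sum_\omega\sqrt{P(\omega)P^\star(\omega)}$. Summing $\sqrt{PP^\star}$ over the one-step extensions of a live $x$ gives $\sqrt{P(x)P^\star(x)}\,(1-e(x))$. Telescoping, and then using $\sqrt{ab}\le\frac54b+(\sqrt a-\sqrt b)^2$,
\[
D^2=\sum_{x\text{ live}}\sqrt{P(x)P^\star(x)}\,e(x)\le\frac54\theta r+\sum_{x\text{ live}}e(x)\big(\sqrt{P(x)}-\sqrt{P^\star(x)}\big)^2 .
\]
By Cauchy--Schwarz, the last square is at most the sum of $(\sqrt{P(\omega)}-\sqrt{P^\star(\omega)})^2$ over the $\omega$ extending $x$. Exchanging the two sums bounds the last term by $2\theta D^2$. Since $\theta\le1/8$, we get $D^2\le2\theta r$.

The total variation at $\tau'$ is therefore at most $\sqrt2D\le2\sqrt{\theta r}\le\theta+r$. Couple the two runs optimally up to $\tau'$. If they agree there and $\tau'=\tau$, they agree up to $\tau$. This gives the bound $\theta+2r$. \qed

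\subsection{Proof of Theorem~\ref{thm:upper}}

In case (i), put $\tilde\pi=\pi^\star$ and $\Delta=0$. In case (ii), let $\tilde\pi\in\Pi$ attain $\Delta$. On trajectories where $\tilde\pi$ and $\pi^\star$ agree we have $F_{\tilde\pi}=F_{\pi^\star}$. So replacing $F_{\pi^\star}$ by $F_{\tilde\pi}$ changes the quantity $r$ of Lemma~\ref{lem:transfer} by at most $\Delta\le\theta^2$. Note also that $K+1\le2H/\theta$.

\paragraph{Step 1 (Solve the game).} Fix the data, and let $p_t$ be the conditional law of a perturbed leader in round $t$. Its vector $x_\pi$ is almost surely unique, so ties do not matter. For every sequence of committees and every $\pi\in\Pi$, the analysis of \citet{kv} gives
\[
\sum_tU(\pi,\Phi_t)-\sum_t\E_{\pi'\sim p_t}U(\pi',\Phi_t)\le\rho(m+n)H+L\Gamma^2/\rho\le L\theta .
\]
The first term is the be-the-leader bound. The second holds because consecutive perturbed objectives are within total variation $\Gamma/\rho$ and each payoff has range at most $\Gamma$.

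Given the past, $\Phi_t$ consists of independent draws from $p_t$. Lemma~\ref{lem:budget} thus bounds the expectation of $\E_{\pi'\sim p_t}A(\pi',\Phi_t)$ by $2\theta$. Writing $\bar B=\E\frac1K\sum_{\phi\in\Phi}B(\phi)$ and taking expectations over the algorithm's randomness,
\begin{equation}\label{eq:game}
\E A(\pi,\Phi)+\bar B/\theta\le3\theta+B(\pi)/\theta\qquad\text{for all }\pi\in\Pi .
\end{equation}
Since $B(\pi_0)=0$, it follows that $\bar B\le3\theta^2$.

\paragraph{Step 2 (Generalize).} For $n$ i.i.d.\ variables in $[0,b]$ with mean $\mu$ and sample mean $\hat\mu$, the multiplicative Chernoff bounds $\mu\le2\hat\mu+2bz/n$ and $\hat\mu\le2\mu+bz/n$ each fail with probability at most $e^{-z}$. We claim that with probability at least $1-\theta$, for all $\pi\in\Pi$ and $\Phi\in\Pi^K$,
\begin{align}
\E_{M,\pi^\star}F_\pi(T,H)&\le2B(\pi)+4\theta^2,\label{eq:g1}\\
\E_{N,\pi^\star}\min\{1,F_{\tilde\pi}(T,\tau_\Phi-1)\}&\le2A(\tilde\pi,\Phi)+4\theta,\label{eq:g2}\\
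B(\tilde\pi)&\le6\theta^2.\label{eq:g3}
\end{align}
For \eqref{eq:g1}, take $b=H$ and $z=2Z$, with a union bound over $(\pi_0,\pi)$. For \eqref{eq:g2}, take $b=1$ and $z=(K+1)Z$, with a union bound over $(\pi_0,\Phi)$.

For \eqref{eq:g3} in case (ii), $\pi_0$ mislabels no more training states than $\tilde\pi$. So $B(\tilde\pi)$ is at most twice the average number of errors of $\tilde\pi$ per rollout. With probability $1-e^{-Z}$ this gives $B(\tilde\pi)\le2(2H\Delta+HZ/m)\le6\theta^2$.

In case (i) we use the standard likelihood argument \citep{zhang}. For fixed $\pi$, consider the product over all training pairs $(s,a)$ of
\[
\sqrt{\pi(a\mid s)/\pi^\star(a\mid s)}\ \exp\big(d_H^2(\pi(s),\pi^\star(s))\big).
\]
Each factor has conditional mean $(1-x)e^x\le1$, where $x$ is the squared Hellinger distance. With probability $1-\theta/4$, the product is therefore at most $e^Z$ for all $\pi\in\Pi$. The likelihood ratio of $\pi_0$ is at least one, so $\sum_sd_H^2(\pi_0(s),\pi^\star(s))\le Z$. Hence $B(\pi^\star)\le Z/(m\theta)\le\theta^2$. This proves the claim, and we now fix data satisfying it.

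\paragraph{Step 3 (Bound the stopping rate).} By Markov's inequality and \eqref{eq:g1},
\[
\E\Pr_{M,\pi^\star}[\tau_\Phi\le H]\le\frac KH(2\bar B+4\theta^2)\le20\theta .
\]
By \eqref{eq:g1} and \eqref{eq:g3}, Lemma~\ref{lem:transfer} applies in $M$ with $r\le17\theta^2\le\theta/2$. Hence $\E\alpha_M(\pi_0,\tau_\Phi)\le22\theta$.

\paragraph{Step 4 (Bound the regret).} By \eqref{eq:game} and \eqref{eq:g3}, $\E A(\tilde\pi,\Phi)\le9\theta$. By \eqref{eq:g2}, Lemma~\ref{lem:transfer} applies in $N$ with $\E r\le23\theta$, so the expected total variation between the stopped histories is at most $47\theta$. Continuing both runs with $\pi^\star$ does not increase this distance. It therefore bounds both the stopped and the switched regret for all costs at once. Adding $2\theta$ for the failure event gives $\E\Loss\le71\theta\le\epsilon$. \qed

\section{Proofs from the Lower Bound Section}

\subsection{Proof of Lemma~\ref{lem:mask}}\label{app:mask}

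Let $\beta=1/22$ and $\psi(x)=e^{\beta x}-1$. Then $\psi$ is increasing, and $\beta x\le\psi(x)\le\beta x+\beta^2x^2$ for $x\le1$. For a segment $G$, let $V(G)\ge0$ be the largest weight of a pattern contained in $G$.

\begin{lemma}[Exponential moment]\label{lem:moment}
Let $v>0$ and $V(G)\le v$. For any itemization, $\sum_{\text{items }i\subseteq G}\psi(w(i)/v)\le2\beta$.
\end{lemma}
\begin{proof}
Rescale so that $v=1$. Every interval in $G$, and hence every item, has weight at most one. Let $I\subseteq G$ be a union of consecutive items. The patterns $I\cap\{\chi=\pm1\}$ have weights $\frac12(w(I)\pm\sum_{s\in I}w_s\chi(s))$, so
\[
\Big|\sum_{s\in I}w_s\chi(s)\Big|\le2-w(I)\qquad\text{for every character }\chi.
\]
The mean square of the left side over all characters is $\sum_{s\in I}w_s^2$. Over the characters that depend only on the lane, it is $\sum_\ell w(I\cap\ell)^2$. The first sum accounts for the singleton items and the second for the whole-lane items. Thus
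\begin{equation}\label{eq:parseval}
\sum_{i\subseteq I}w(i)^2\le2(2-w(I))^2,\quad\text{which is at most $18$ if }w(I)\ge-1 .
\end{equation}

Scan the items in order, closing a block as soon as its weight falls below $-1$. A closed block consists of a possibly empty prefix $I$ with $a:=1+w(I)\in[0,2]$, followed by an item of weight less than $-a$. By \eqref{eq:parseval}, its contribution to the sum of $\psi$ is at most
\[
\big(\beta w(I)+18\beta^2\big)+\big(-\beta a+\beta^2a^2\big)\le-\beta+22\beta^2=0 .
\]
The final unclosed block has weight in $[-1,1]$ and contributes at most $\beta+18\beta^2\le2\beta$.
\end{proof}

\begin{lemma}[Rescaling]\label{lem:scale}
For every $w$, there is a partition of the lanes into at most $2k$ segments $G$, with positive scales $v_G\ge V(G)$, such that the following holds. If $f$ meets each lane in a possibly empty interval and $w(f)>\Dec(w)$, then
\[
Y:=\sum_Gw(f\cap G)/v_G>k .
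\]
For integer weights, the partition and the scales can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $v\ge0$ be the largest number such that some $k$ disjoint segments all have $V\ge v$. Scan the lanes, closing a block as soon as its value $V$ exceeds $v$. By the choice of $v$, fewer than $k$ blocks are closed. Split off the last lane of each closed block. This gives at most $2k$ segments. Those with $V>v$ are single lanes, which we call \emph{heavy}, and there are $r<k$ of them.

At least $k-r$ of the segments defining $v$ avoid the heavy lanes. Taking the best pattern in $k-r$ of these and in each heavy lane gives
\begin{equation}\label{eq:dec}
\Dec(w)\ge(k-r)v+\sum_{G\text{ heavy}}V(G).
\end{equation}
Every lane $\ell$ satisfies $w(f\cap\ell)\le V(\ell)$. If $v=0$, this and \eqref{eq:dec} give $w(f)\le\Dec(w)$, so the scales $v_G=1+V(G)$ work vacuously. Otherwise put $v_G=\max\{v,V(G)\}$. For heavy $G$, the inequalities $w(f\cap G)\le V(G)$ and $v\le V(G)$ give
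\begin{equation}\label{eq:heavy}
\frac{w(f\cap G)}{V(G)}\ge1+\frac{w(f\cap G)-V(G)}{v}.
\end{equation}
Hence $Y\ge r+\big(w(f)-\sum_{G\text{ heavy}}V(G)\big)/v$, which exceeds $k$ by \eqref{eq:dec}.

Finally, there are polynomially many segments and patterns. The number $v$ is one of the values $V(G)$, and a greedy scan tests each candidate.
\end{proof}

To prove Lemma~\ref{lem:mask}, fix $w$ and take $Y$ from Lemma~\ref{lem:scale}. Let $v_\ell$ be the scale of the segment containing lane $\ell$. In case (a), apply Lemma~\ref{lem:moment} to each of the $R$ lanes:
\[
\E e^{\beta Y}=\prod_\ell\Big(1+\frac1H\sum_h\psi(w_{(\ell,h)}/v_\ell)\Big)\le e^{2\beta R/H}\le e^{\beta k/2}.
\]
In case (b), apply it to each segment of the partition:
\[
\E e^{\beta Y}=\prod_\ell\Big(1+q\sum_{i\subseteq\ell}\psi(w(i)/v_\ell)\Big)\le\exp\Big(q\sum_G\sum_{i\subseteq G}\psi(w(i)/v_G)\Big)\le e^{4\beta qk}\le e^{\beta k/2}.
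\]
In both cases, Markov's inequality gives $\Pr[Y>k]\le e^{-\beta k/2}=e^{-k/44}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1 (Construct the instance).} Group the lanes into $J$ pairs. A uniform $b\in\{0,1\}^J$ declares one lane of each pair \emph{safe} and the other \emph{exposed}. A random set $\mathcal R\subseteq[J]$, independent of $b$, contains each pair with probability $p$. The exposed lanes of the pairs in $\mathcal R$ are \emph{marked}. The expert plays $1$ at one independent uniform position in each marked lane, and plays $0$ everywhere else.

Add a dummy lane and an absorbing state, on which all policies play $0$. In both environments, the expert's action advances along the lane at no cost. The other action costs one and leads to the absorbing state, which is free. Environment $M$ starts in a uniform safe lane with probability $4\epsilon$, and in the dummy lane otherwise. The class consists of the decoys and a policy $f$. The remaining choices depend on the case.

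\begin{enumerate}[(a)]
\item Let $R=kH/4$ and $J=\lfloor R/(8\epsilon)\rfloor\ge kH/(64\epsilon)$. The set $\mathcal R$ is uniform of size $R$, so $p=R/J\in[8\epsilon,1]$. Environment $N$ starts uniformly among all $2J$ lanes, and $f=\pi^\star$. The bound on $\log|\Pi|$ follows from \eqref{eq:size}.
\item Take $J$ from the statement. Pairs join $\mathcal R$ independently with probability $p=8\epsilon$, and $N$ starts in a uniform exposed lane. To obtain $f$, start from $\pi^\star$ and add each safe lane in full, independently with probability $q=p/H$.
\end{enumerate}

In case (b), $f$ agrees with the expert throughout $N$. By Chebyshev's inequality, at most $2qJ$ safe lanes are added, except with probability $1/(qJ)\le\epsilon/8$. Outside this exceptional event, $\Delta\le4\epsilon\cdot2q=64\epsilon^2/H$.

\paragraph{Step 2 (Learners without an oracle fail).} Define the \emph{dry run} of a selective policy on a lane by feeding it the states of the lane until it stops, plays $1$, or finishes having played only $0$. Call the dry run \emph{wrong} if it plays $1$ on an unmarked lane, or finishes with only zeros on a marked lane. Let
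\[
\Loss_0=\Pr[\text{the dry run on the starting lane of $M$ stops}]+\Pr[\text{the dry run on the starting lane of $N$ is wrong}].
\]
The first event implies that the real run stops, and the second implies that it pays cost one before stopping. The expert pays nothing, so $\Loss\ge\Loss_0$. Note that $\Loss_0$ depends on the instance only through $(b,\mathcal R)$, and that the law of the data depends only on $b$.

Suppose that the output is a function of the data and of independent randomness. Call a pair \emph{fresh} if no training rollout visits it and, in case (b), no test rollout visits it. A given pair fails to be fresh with probability at most $4\epsilon m/J\le1/4$ in case (a), and at most $(m+n)/J\le1/4$ in case (b). Given the data and the output, $b_j$ is uniform for every fresh pair $j$, and $\mathcal R$ is independent of $b$ and has its original law.

For a fresh pair $j$, let $\sigma_j$ be the probability that the dry run stops, averaged over the two lanes. The pair contributes $4\epsilon\sigma_j/J$ to the conditional expectation of the first term of $\Loss_0$. Each of its lanes starts $N$ with probability $1/(2J)$. Given that it does, it is marked with probability $p/2$ in case (a) and $p$ in case (b). Both numbers lie in $[4\epsilon,1/2]$, so a dry run that does not stop is wrong with probability at least $4\epsilon$. The pair thus contributes at least $4\epsilon(1-\sigma_j)/J$ to the second term. Summing over fresh pairs,
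\begin{equation}\label{eq:blind}
\E\Loss_0\ge4\epsilon\cdot\tfrac34=3\epsilon .
\end{equation}

\paragraph{Step 3 (The oracle does not help).} The \emph{decoy oracle} returns a best decoy under a fixed tie-breaking rule. The true oracle returns $f$ if $w(f)>\Dec(w)$, and otherwise gives the same answer as the decoy oracle. A learner can simulate the decoy oracle unaided, so \eqref{eq:blind} holds for the run that uses it.

The queries in that run are independent of $f$ given $(b,\mathcal R)$ in case (a), and given $b$ in case (b). Under this conditioning, $f$ has the law in the corresponding case of Lemma~\ref{lem:mask}. In case (b), safe lanes are single items and exposed lanes are split into singletons. By a union bound over the queries, the runs with the two oracles differ with probability at most $\epsilon/2$.

Since $\Loss_0\in[0,2]$, the true run has $\E\Loss_0\ge2\epsilon$. Discarding the exceptional event in case (b) costs at most $\epsilon/4$. Hence some instance with the stated properties has $\E\Loss>\epsilon$. \qed

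\subsection{Proof of Proposition~\ref{prop:stat}}

Take $k$ initial states and a dummy state, and let later steps carry no information. For $z\in\{\pm1\}^k$, put $\pi_z(1\mid x)=\frac12+4\epsilon z_x$ at the $k$ states and $\frac12$ elsewhere. Environment $M$ gives each of the $k$ states mass $4\epsilon/k$, and $N$ is uniform on them. Suppose the output acts at $x$ with probability $a_x$ and then plays $1$ with probability $u_x$. Maximizing over first-step costs gives
\[
\Loss\ge\frac1k\sum_x\Big(4\epsilon(1-a_x)+a_x\,|u_x-\pi_z(1\mid x)|\Big).
\]
The values of the summand at $z_x=1$ and $z_x=-1$ add up to at least $8\epsilon$. Flipping $z_x$ changes the law of the data by KL divergence at most $m(4\epsilon/k)\cdot16(4\epsilon)^2\le\frac12$, and hence by total variation at most $\frac12$. For uniform $z$, each summand therefore has mean at least $2\epsilon$. \qed

\subsection{Proof of Corollary~\ref{cor:mil}}

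For the lower bound, let the bags be the lanes of Appendix~\ref{app:lower}, with $J=R=kH/4$ and every exposed lane marked. Draw a uniform lane with probability $8\epsilon$, and the dummy lane otherwise. With at most $J/(32\epsilon)$ bags, each pair is unseen with probability at least $3/4$, and each lane of an unseen pair has a uniformly random label. A learner using the decoy oracle thus has expected error at least $3\epsilon$. The data depend only on $b$, so Step 3 applies and leaves error above $\epsilon$. Choose $k$ as in Corollary~\ref{cor:main}.

For the upper bound, repeatedly ask for a hypothesis that is zero on all negative bags and has the most positive instances in the positive bags not yet covered. The target has at least one positive instance in each of these bags, so the answer covers at least a $1/H$ fraction of them. After $O(H\log m)$ rounds, the OR of the answers is consistent with all $m$ bags. Occam's bound then shows that $m=\tilde O(Hd/\epsilon)$ suffices. \qed

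\section{Proofs from the Likelihood Section}\label{app:mle}

We prove Theorem~\ref{thm:mle}. Take $J$ pairs of states, each with a random safe state and an exposed state. Let $M$ be uniform on the safe states and $N$ uniform on the exposed states. The expert is uniform on safe states. At the $j$th exposed state it gives probability $3/4$ to an independent uniform action $z_j$, and the cost there is $\one[a\ne z_j]$.

The class consists of the expert and all \emph{decoys}, which here have $\pi(1\mid s)\in\{1/4,3/4\}$ on at most $k$ states and are uniform elsewhere. There are at most $(4J+1)^k$ decoys. The oracle returns the expert only if it is strictly better than every decoy.

Fix a query, with total weights $u_0,u_1$ on the two actions at the $j$th exposed state. The expert's gain $X_j$ in log-likelihood over the uniform policy at this state is equally likely to be
\[
X_j^+=u_1\log\tfrac32-u_0\log2\qquad\text{or}\qquad X_j^-=u_0\log\tfrac32-u_1\log2 .
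\]
With $\gamma=\log2/\log\frac32>1$, we have $X_j^-\le-\gamma X_j^+$ and $X_j^+\le-\gamma X_j^-$. Let $V_j=\max\{0,X_j^+,X_j^-\}$, and let $v$ be the $k$th largest of these numbers. Some decoy gains the sum of the $k$ largest $V_j$, so the expert cannot win if $v=0$.

If $v>0$, put $v_j=\max\{v,V_j\}$. Applying the inequality \eqref{eq:heavy} to the top $k$ states shows that the expert wins only if $\sum_jX_j/v_j>k$. With $t=V_j/v_j\in[0,1]$, concavity of $x\mapsto x^t$ gives
\[
\E(3/2)^{X_j/v_j}\le\tfrac12\big((3/2)^t+(1/2)^t\big)\le1 .
\]
By independence and Markov's inequality, the expert wins with probability at most $(2/3)^k$.

With the decoy oracle, the whole run is independent of $z$ given the choice of safe states. Acting at an exposed state then incurs expected regret $1/4$. Consider a pair that appears in neither sample, and let $\sigma_j$ be the average stopping probability on it. This pair contributes $(\sigma_j+(1-\sigma_j)/4)/J\ge1/(4J)$ to the expected sum of stopping rate and regret. Each pair is unseen with probability at least $3/4$, so this expectation is at least $3/16$. The sum has range at most $2$, and the true oracle changes the run with probability at most $1/32$. Hence $\E\Loss\ge1/8$. \qed

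\section{Proofs from the Cryptographic Section}\label{app:crypto}

We prove Theorem~\ref{thm:crypto} using the following result of \citet{gs}. Given $n'$ distinct points in $\mathbb F^2$, one can list all polynomials of degree at most $\lambda$ that pass through more than $\sqrt{\lambda n'}$ of them, in deterministic time $\mathrm{poly}(n',\lambda,|\mathbb F|)$.

\paragraph{Step 1 (Encode the lock).} Let $\eta=2\beta/H$, and let $\mathbb F$ be the field whose size $\nu$ is the least power of two above $64\lambda H/\eta^4$. Put $R=\nu^2$ and $k=4R/H=\Theta(\lambda^2H^9)$. Identify $[H]$ with $\mathbb F_2^{\log_2H}$, and fix an $\mathbb F_2$-linear surjection $\mathrm{pr}:\mathbb F\to[H]$.

Use instance (a) of Appendix~\ref{app:lower}, with one change. Index the marked lanes, in order, by $(x,a)\in\mathbb F^2$. Draw an independent uniform $y\in\{0,1\}^\lambda$, and let $P_y$ be the polynomial with coefficient vector $y$. In lane $(x,a)$, the expert $f$ plays $1$ at position
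\[
h_{x,a}=\mathrm{pr}\big(a\,P_y(x)\big).
\]
This is a Reed--Solomon code concatenated with a Hadamard-type code, as in \citet{stv}.

\paragraph{Step 2 (Decode from winning weights).} We give a polynomial-time procedure that takes $(b,\mathcal R)$ and $w$, and outputs a list that contains $y$ whenever $w(f)>\Dec(w)$.

Compute the scales of Lemma~\ref{lem:scale}. For the marked lane $\ell$ indexed by $(x,a)$, put $u_x(a,h)=\psi(w_{(\ell,h)}/v_\ell)\in[-1,1]$. For $t\in\mathbb F$, define
\[
e_t(a,h)=\one[\mathrm{pr}(at)=h]-1/H,\qquad S_x(t)=\langle u_x,e_t\rangle\le2\nu .
\]
For $t\ne t'$ we have $\langle e_t,e_{t'}\rangle=\sum_a\big(\one[\mathrm{pr}(a(t-t'))=0]-1/H\big)=0$. Also $\|e_t\|^2\le\nu$ and $\|u_x\|^2\le\nu H$, so Bessel's inequality gives $\sum_tS_x(t)^2\le\nu^2H$. The set
\[
\mathcal P=\{(x,t):S_x(t)\ge\eta\nu/2\}
\]
therefore has at most $4H\nu/\eta^2$ points.

Suppose that $w(f)>\Dec(w)$. Lemma~\ref{lem:scale} and $\psi(z)\ge\beta z$ give $\sum_{x,a}u_x(a,h_{x,a})>\beta k$. Lemma~\ref{lem:moment} gives $\sum_hu_x(a,h)\le2\beta$ for each marked lane. Hence
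\[
\sum_xS_x(P_y(x))\ge\beta k-2\beta R/H=\eta\nu^2 .
\]
Each term is at most $2\nu$, so $P_y$ passes through at least $\eta\nu/4$ points of $\mathcal P$. By the choice of $\nu$, this exceeds $\sqrt{\lambda|\mathcal P|}$. List decoding of $\mathcal P$ thus finds $y$.

\paragraph{Step 3 (Build the solver).} Let $C(w,i)$ output the $i$th string of $\{0,1\}^\lambda$ on this list, or the zero string if there is none. The circuit $C$ depends on $\mu=(b,\mathcal R)$ but not on $y$. Let $\tilde C$ be its obfuscation with lock $y$ and message $\mu$. (Locking a decoder in this way follows the private secure sketches of \citealp{wz}.)

On input $w$, the solver first computes a best decoy by dynamic programming over segments. It then evaluates $\tilde C(w,i)$ for every $i$ up to the polynomial bound on the list size. If some evaluation returns $\mu$, the solver uses $\mu$ to recompute $y=C(w,i)$, builds $f$, and returns the better of $f$ and the decoy. Otherwise it returns the decoy. By Step 2, the answer is an exact maximizer over $\Pi$ for every $w$. There are $\mathrm{poly}(\lambda)$ states, so the solver has polynomial size. It depends on the instance only through $\tilde C$.

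\paragraph{Step 4 (Simulate).} Consider a distinguisher that holds $\mu$ and a circuit that is either $\tilde C$ or simulated. It samples the rollouts from $b$, assembles the solver, and runs the learner. It then picks one of the two experiments defining $\Loss_0$ at random and outputs the indicator of the corresponding event. None of this requires $y$, and the acceptance probability is $\E\Loss_0/2$.

A simulated circuit is independent of the instance, so in that case \eqref{eq:blind} gives $\E\Loss_0\ge3\epsilon$. By security of the obfuscator, the real solver gives $\E\Loss\ge\E\Loss_0\ge3\epsilon-\mathrm{negl}(\lambda)$. \qed

\end{document}
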